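# Nearly tight approximation bounds for selecting and aligning translation examples over a fixed vocabulary

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions le choix conjoint de $k$ exemples et de leurs alignements pour maximiser la couverture lissée d'une phrase. Le paramètre rationnel $\lambda\in[0,1)$ est fixé et $k$ fait partie de l'entrée. Le rapport $\alpha_\lambda=(1-e^{\lambda-1})/(1-\lambda)$ est atteignable en temps polynomial. Sur un vocabulaire fixe de $\sigma$ tokens, dépasser $\alpha_\lambda+O(\sigma^{-1/2})$ est NP-difficile. Sur deux tokens, il n'existe pas de schéma d'approximation polynomial, sauf si P = NP.

**Abstract.** The multi-Levenshtein Transformer copies one subsequence from each of $k$ examples. We study how to choose the examples and their alignments so as to maximize the smoothed coverage of a sentence, for a fixed rational decay $\lambda\in[0,1)$ and with $k$ part of the input. A polynomial-time algorithm achieves the ratio $\alpha_\lambda=(1-e^{\lambda-1})/(1-\lambda)$. Our main result is that exceeding $\alpha_\lambda+O(\sigma^{-1/2})$ is NP-hard over a fixed vocabulary of $\sigma$ tokens. Over two tokens, there is no polynomial-time approximation scheme (PTAS) unless P = NP. The proofs construct polynomial-length strings over a constant alphabet that interleave $N$ subsequences, none of which has a long common subsequence with the union of the others. As a by-product, the preemptive two-machine job shop, with unboundedly many operations per job, has no PTAS unless P = NP.

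**Keywords:** Translation Memories, Coverage, Common Subsequences, Hardness of Approximation, Alphabet Reduction.

## 1 Introduction

Example-based translation builds its output from sentences stored in a memory. In the multi-Levenshtein Transformer (Bouthors et al., 2023), this reuse is explicit: tokens are deleted from $k$ examples, and what remains is merged. Bouthors et al. (2024) ask how to find the best $k$ examples for this model. They introduce a smoothed coverage function, in which the $j$-th match of a token is discounted by $\lambda^{j-1}$. For a fast greedy algorithm they prove the ratio $\frac1k\sum_{j<k}\lambda^j$.

Two features of the task fall outside that analysis, and outside the known hardness results for coverage. First, an example does not cover a fixed set of positions. It has many alignments, and the best one depends on the other examples. Second, a translation system has a fixed vocabulary, whereas the direct encoding of a hard coverage instance needs a new token for each element. This matters: over a fixed vocabulary, bag-of-words and $n$-gram coverage admit a PTAS (Proposition 1).

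We determine, up to an additive $O(\sigma^{-1/2})$, the best ratio achievable in polynomial time for joint selection and alignment over $\sigma$ tokens, assuming P ≠ NP. For a vocabulary of 32,000 tokens and $\lambda=0$, it lies between $0.632$ and $0.656$. The main contribution is the hardness bound. It rests on an encoding of arbitrary set systems by subsequences of a single string over a constant alphabet.

## 2 Related Work

When each candidate covers a fixed set, the optimal ratio is known. It is $1-1/e$ for ordinary coverage (Feige, 1998) and $\alpha_\lambda$ for geometric discounts (Dudycz et al., 2020; Barman et al., 2021). Our algorithm combines their relaxation and pipage rounding (Ageev & Sviridenko, 2004) with a distribution over alignments, as in separable assignment (Fleischer et al., 2011). These techniques are standard.

Bouthors et al. (2023) argue that exact joint alignment is NP-hard, using abstract families of sets. Deciding whether a string is a *shuffle*, that is, an interleaving, of given strings is NP-complete (Mansfield, 1983; Warmuth & Haussler, 1984). Bodlaender & Mallem (2026) settle its parameterized complexity over two letters. These results concern exact solutions. We know of no earlier constant-factor inapproximability result for joint alignment over a fixed alphabet.

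Alphabet reduction for subsequence problems usually relies on insertion-deletion codes or synchronization strings (Haeupler & Shahrasbi, 2017). Bhattacharya et al. (2024) approximately preserve the insertion-deletion distance in this way, and Bhangale et al. (2020) apply such codes to the longest common subsequence (LCS) of many strings. The error in these reductions can be proportional to the length of the longer string. Here it must be proportional to the shorter one, since an example may be $k$ times shorter than the sentence.

Our construction uses the polynomial set families of Kautz & Singleton (1964). Its alternation of powering and alphabet reduction recalls Dinur (2007). The final passage to two letters uses runs of widely separated lengths, an idea found in Feige & Scheideler (2002), Mastrolilli & Svensson (2011) and Bukh et al. (2017).

Finally, shuffles are closely related to job shops. Mastrolilli & Svensson (2011) exclude a PTAS for the preemptive job shop on *three* machines, unless NP has *quasi-polynomial* algorithms. For two machines, Bansal et al. (2006) give a ratio below $1.45$.

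## 3 The "multi-Levenshtein" Model

The model edits its examples in four steps: deletion, insertion of placeholders, position-wise combination, and prediction of the missing tokens. None of them reorders the tokens of an example. Each example therefore contributes a subsequence, and the expert policy used in training seeks subsequences that jointly cover as much of the reference as possible.

We retain only this combinatorial structure. A sentence is a string, and its tokens are called letters. The string $x$ to be covered is the source sentence during retrieval, or the reference during training. We write $n=|x|$, $[n]=\{1,\dots,n\}$, and $x[A]$ for the subsequence of $x$ at the positions $A\subseteq[n]$.

## 4 Selecting and Aligning Examples

### 4.1 Definitions

Throughout, $\lambda\in[0,1)$ is a fixed rational. With $0^0=1$, set
$$\mu=1-\lambda,\qquad \varphi(c)=\sum_{j=0}^{c-1}\lambda^j=\frac{1-\lambda^c}{\mu},\qquad \alpha_\lambda=\frac{1-e^{-\mu}}{\mu}.$$

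**Definition 1 (Copyable set).** A set $A\subseteq[n]$ is *copyable* from a string $z$ if $x[A]$ is a subsequence of $z$.

**Definition 2 (Selection and alignment).** An instance of SELECT consists of $x$, a list $T$ of candidate strings, and an integer $1\le k\le|T|$. A solution is a set $Z$ of $k$ entries of $T$, together with a set $A_z$ copyable from each $z\in Z$. Its value is
$$f=\sum_{p=1}^n\varphi(c_p),\qquad c_p=|\{z\in Z:p\in A_z\}|.$$
ALIGN is the special case $k=|T|$.

Thus $f$ is the smoothed coverage of Bouthors et al. (2024), with positions as aspects and with the alignments left free. For $\lambda=0$, ALIGN is the coverage problem of the expert policy. Fixing each alignment in advance can lose a factor of order $k$ (Appendix A). An algorithm *achieves ratio* $\rho$ if it always returns at least $\rho$ times the optimum.

### 4.2 Maximizing coverage

The *alignment graph* of $z$ has vertices $(i,p)$ with $0\le i\le|z|$ and $0\le p\le n$. It has arcs that increment one coordinate, and a diagonal arc $(i-1,p-1)\to(i,p)$ whenever $z[i]=x[p]$. The copyable sets are exactly the sets of columns entered diagonally by a path from $(0,0)$ to $(|z|,n)$.

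Extend $\varphi$ to nonnegative reals by linear interpolation, and define
$$G(\xi,v)=\frac1\mu\sum_{p=1}^n\Big(1-\prod_{z\in T}(1-\mu\,\xi_zv_{z,p})\Big).$$

> **Algorithm 1: Joint selection and alignment**
>
> **Data:** $x$, $T$, $k$. **Result:** $Z$ and $(A_z)_{z\in Z}$.
>
> 1. By linear programming, send a flow of value $\xi_z\in[0,1]$ through each alignment graph, with $\sum_z\xi_z=k$, maximizing $\sum_p\varphi(s_p)$. Here $s_p$ is the total flow entering column $p$ diagonally.
> 2. Let $v_{z,p}$ be the contribution of $z$ to $s_p$ divided by $\xi_z$, or $0$ if $\xi_z=0$.
> 3. While two coordinates of $\xi$ are fractional, shift mass between them until one is integral, in the direction that gives the larger $G$. Then set $Z=\{z:\xi_z=1\}$.
> 4. For each $z\in Z$ in turn, set $W_p=\prod_{z'\in Z\setminus\{z\}}(1-\mu v_{z',p})$. Find a copyable set $A_z$ of maximum $W$-weight, and replace $v_z$ by its indicator vector.

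**Theorem 1.** *Over any vocabulary, Algorithm 1 runs in deterministic polynomial time and achieves ratio $\alpha_\lambda$ for SELECT.*

The proof is in Appendix B.1.

## 5 Framework for the Reductions

### 5.1 Rigid strings

**Definition 3 (Rigid string).** Let $X$ be a string whose positions are partitioned into $N$ *classes* of size $\ell$. A *false copy* of a class $C$ is a nondecreasing map $g$ from a subset $D\subseteq C$ to the positions outside $C$, such that $X[g(p)]=X[p]$ for all $p\in D$. The string is *$(N,\ell,\varepsilon)$-rigid* if every false copy of every class has $|D|\le\varepsilon\ell$.

Classes need not be intervals, and $g$ need not be injective. Deleting whole classes preserves rigidity. For a set $S$ of classes, let $X\langle S\rangle$ be the subsequence on their union. Applying rigidity class by class gives, for **all** $S$ and $S'$,
$$0\le \frac{\operatorname{LCS}(X\langle S\rangle,X\langle S'\rangle)}{\ell}-|S\cap S'|\le\varepsilon\min\big(|S\setminus S'|,\,|S'\setminus S|\big).$$
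Common subsequences therefore simulate set intersections, even for sets of very different sizes.

**Theorem 2.** *For fixed $m$ or $q$, the following strings can be constructed deterministically in time polynomial in $N$.*

*(a) For an integer $m\ge10$: an $(N,\ell,2^{-m})$-rigid string over $4^{m(m+1)}$ letters, with $\ell\le N^{6/m}$.*

*(b) For a prime power $q$: an $(N,\ell,\varepsilon_q)$-rigid string over $q^2$ letters, where $\ell$ is polynomially bounded and $\varepsilon_q<4/(q-1)$ does not depend on $N$.*

### 5.2 The product construction

Let $X$ have $r$ classes of size $\ell$ and use at most $q^d$ letters, where $q$ is a prime power. Identify its letters with distinct polynomials of degree less than $d$ over $\mathbb F_q$, and write $P_p$ for the polynomial at position $p$. Put $R=(r+1)d$. Let $t_1,\dots,t_{Rq}$ run through $\mathbb F_q$ in a fixed order, $R$ times.

The *$m$-th product* of $X$ is the string $Y$ whose positions are the tuples $(p_1,\dots,p_m,i)\in[r\ell]^m\times[Rq]$, in lexicographic order, with letters
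$$Y[p_1,\dots,p_m,i]=\big(t_i,\;P_{p_1}(t_i),\dots,P_{p_m}(t_i)\big).$$
Its classes are the sets $C_1\times\dots\times C_m\times[Rq]$, where each $C_j$ is a class of $X$.

**Lemma 1.** *If $X$ is $(r,\ell,\varepsilon)$-rigid, then $Y$ uses at most $q^{m+1}$ letters and is*
$$\big(r^m,\;(r+1)dq\,\ell^m,\;(2m-1)\varepsilon+md/q\big)\text{-rigid}.$$

The number $R$ of repetitions is proportional to $r$, although $Y$ has $r^m$ classes. This keeps the length polynomial when the construction is applied recursively. Lemma 1 and Theorem 2 are proved in Appendix B.2.

## 6 Results

**Role of the vocabulary.** Our main theorem shows that Algorithm 1 is nearly optimal over every large fixed vocabulary.

**Theorem 3.** *Let $q$ be a prime power such that $\rho=\alpha_\lambda+4/(q-1)<1$.*

*(a) Over $q^2$ letters, achieving ratio $\rho$ for SELECT is NP-hard.*

*(b) Under the randomized Gap-ETH, ratio $\rho$ over $q^2$ letters cannot be achieved in time $F(k)\,I^{o(k)}$ for any function $F$, where $I$ is the input size.*

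Gap-ETH asserts that, for some constant $c>0$, satisfiable 3-CNF formulas cannot be distinguished in subexponential time from those in which every assignment violates a fraction $c$ of the clauses. Enumerating $Z$ and aligning by dynamic programming solves SELECT exactly in time $I^{O(k)}$. By (b), this exponent is necessary up to a constant factor, even to reach ratio $\rho$.

For every $\sigma\ge4$ there is a power of two in $(\sqrt\sigma/2,\sqrt\sigma]$, so Theorems 1 and 3 differ by $O(\sigma^{-1/2})$. A vocabulary of 32,000 tokens, the size used by Bouthors et al., allows $q=173$:

| $\lambda$ | Achievable in polynomial time | NP-hard |
|---|---|---|
| 0 | 0.632 | 0.656 |
| 0.2 | 0.688 | 0.712 |
| 0.5 | 0.786 | 0.811 |

**Role of the selection step.** The same limiting threshold holds when the examples are given.

**Theorem 4.** *For every $0<\varepsilon<1-\alpha_\lambda$, there is a fixed alphabet over which achieving ratio $\alpha_\lambda+\varepsilon$ for ALIGN is NP-hard.*

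Theorems 3 and 4 are proved in Appendix B.3.

**The case of two tokens.** A constant gap remains over the smallest nontrivial vocabulary (Appendix B.4).

**Theorem 5.** *There is an absolute constant $\delta>0$ such that, given binary strings $x,y_1,\dots,y_k$ with $\sum_i|y_i|=|x|$, it is NP-hard to distinguish the following cases:*

- *$x$ is a shuffle of $y_1,\dots,y_k$;*
- *no choice of one copyable set from each $y_i$ covers more than $(1-\delta)|x|$ positions.*

*Consequently, achieving any ratio above $1-\mu\delta$ for binary ALIGN is NP-hard.*

**Role of word order.** The scores that ignore long-range order behave differently.

**Proposition 1.** *Over a fixed vocabulary, selecting $k$ examples under the smoothed bag-of-words or bounded-order $n$-gram scores of Bouthors et al. (2024) admits a PTAS.*

**A consequence for scheduling.** In the preemptive two-machine job shop, each job is a sequence of interruptible operations. Each operation has a duration and a prescribed machine, and a machine runs one operation at a time. The goal is to minimize the time at which all jobs are complete.

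**Corollary 1.** *When the number of operations per job is unbounded, approximating this problem within any factor below $1+\delta/2$ is NP-hard.*

The last two statements are proved in Appendix C.

## 7 Conclusion

Examples and alignments can be chosen jointly with the same guarantee $\alpha_\lambda$ as fixed sets. Unless P = NP, restricting the vocabulary to $\sigma$ tokens improves this guarantee by at most $O(\sigma^{-1/2})$, because word order can encode an arbitrary set system. These are worst-case statements about coverage. The hard instances are very long, and we draw no conclusion about translation quality.

We have not determined the exact threshold for an individual $\sigma$. In particular, we do not know whether every fixed vocabulary allows some improvement over $\alpha_\lambda$.

## A Illustration

Take $x=b\,c\,a_1\cdots a_k$ and the examples $z_i=a_i\,b\,c$. Each has the unique longest common subsequence $bc$ with $x$, so independent alignments cover two positions. A joint alignment copies $bc$ from $z_1$ and $a_i$ from every other $z_i$, and covers $k+1$ positions.

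To see why typical short codes are not rigid, concatenate $N$ codewords of length $\ell<N$, each containing every letter. Any one codeword is then a subsequence of the concatenation of the others, by taking one letter from each of $\ell$ of them. This holds however small the pairwise LCS may be.

## B Proofs

### B.1 Guarantee of the algorithm

*Proof of Theorem 1.* The function $\varphi$ is concave and piecewise linear on $[0,k]$, so step 1 is a linear program of polynomial size. Every solution of SELECT gives a feasible flow, hence $\sum_p\varphi(s_p)\ge\mathrm{OPT}$.

For an integer $s\ge0$, the inequality $e^{-\mu}\ge\lambda$ gives
$$\frac{1-e^{-\mu s}}{\mu}=\alpha_\lambda\sum_{j=0}^{s-1}e^{-\mu j}\ge\alpha_\lambda\varphi(s).$$
The left side is concave, so the bound extends to real $s\ge0$. Since $s_p=\sum_z\xi_zv_{z,p}$ and $1-a\le e^{-a}$, after step 2 we have
$$G\ge\sum_p\frac{1-e^{-\mu s_p}}{\mu}\ge\alpha_\lambda\,\mathrm{OPT}.$$

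When $\xi_z,\xi_{z'}$ become $\xi_z+t,\xi_{z'}-t$, the function $G$ is quadratic in $t$ with a nonnegative coefficient of $t^2$. One endpoint of the feasible interval therefore does not decrease $G$. Step 3 ends after at most $|T|$ shifts, with exactly $k$ coordinates equal to one.

In step 4, $G$ is affine in $v_z$ with coefficients $W_p$. By flow decomposition, $v_z$ is a convex combination of indicators of copyable sets, so the replacement does not decrease $G$. The set $A_z$ is found as a longest path in an acyclic graph. At the end, $G=f$. All numbers involved have polynomial bit length. ∎

### B.2 Construction of rigid strings

We use the following fact twice. A chain in the product of two totally ordered sets of sizes $a$ and $b$ has at most $a+b-1$ elements.

*Proof of Lemma 1.* Fix a class $C=C_1\times\dots\times C_m\times[Rq]$, of size $Rq\ell^m$, and a false copy $g$ with domain $D$. For $u=(p_1,\dots,p_m,i)\in D$, write $g(u)=(p'_1,\dots,p'_m,i')$. Since $g(u)\notin C$, there is a first index $j$ with $p'_j\notin C_j$. Put $u$ in $D_j^{=}$ if $X[p_j]=X[p'_j]$, and in $D_j^{\ne}$ otherwise.

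As $u$ increases, the prefixes of $u$ and of $g(u)$ of any given length are both nondecreasing. The pairs of such prefixes therefore form a chain.

*Equal letters.* For $u\in D_j^{=}$, the prefixes of length $j-1$ of $u$ and $g(u)$ both lie in $C_1\times\dots\times C_{j-1}$. At most $2\ell^{j-1}-1$ pairs of them occur. Fix such a pair, and fix the suffix $(p_{j+1},\dots,p_m,i)$, for which there are $Rq\ell^{m-j}$ choices. Then $u$ is determined by $p_j$, and $p_j\mapsto p'_j$ is a false copy of $C_j$ in $X$. It has at most $\varepsilon\ell$ points, so
$$|D_j^{=}|\le(2\ell^{j-1}-1)\cdot Rq\ell^{m-j}\cdot\varepsilon\ell.$$
This bound equals $\varepsilon|C|$ for $j=1$ and is at most $2\varepsilon|C|$ for $j>1$.

*Different letters.* For $u\in D_j^{\ne}$, consider the prefixes of length $j$. That of $u$ takes at most $\ell^j$ values, and that of $g(u)$ at most $\ell^{j-1}\cdot r\ell$. At most $(r+1)\ell^j$ pairs occur. For each pair, let $J$ be the smallest interval of the ordered set $C$ containing all $u\in D_j^{\ne}$ with that pair. By monotonicity, these intervals are disjoint.

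The pair determines two distinct polynomials $P_{p_j}$ and $P_{p'_j}$. The equality $Y[u]=Y[g(u)]$ forces $t_{i'}=t_i$ and $P_{p_j}(t_i)=P_{p'_j}(t_i)$. This leaves at most $d-1$ values for $t_i$. Along $C$, the value $t_i$ cycles through $\mathbb F_q$ with period $q$, so $J$ contains at most $(d-1)(|J|/q+1)$ elements of $D_j^{\ne}$. Summing over the pairs,
$$|D_j^{\ne}|\le\frac{(d-1)|C|}{q}+(d-1)(r+1)\ell^j\le\frac{(d-1)|C|}{q}+R\ell^m=\frac{d|C|}{q}.$$

Adding both bounds over $j\in[m]$ proves the lemma. ∎

*Proof of Theorem 2(a).* We use strong induction on $N$, simultaneously for all $m\ge10$. If $N\le4^{m(m+1)}$, take $N$ distinct letters, each forming a class. This string is $(N,1,0)$-rigid.

Otherwise, set
$$q=4^m,\qquad d=4m+2\le q,\qquad b=N^{1/m}>4q,\qquad r=\lceil b\rceil<N.$$
The induction hypothesis for $r$ and $2m$ gives an $(r,\ell_0,4^{-m})$-rigid string over $4^{2m(2m+1)}=q^d$ letters, with $\ell_0\le r^{3/m}$. Take its $m$-th product. By Lemma 1, it uses at most $q^{m+1}=4^{m(m+1)}$ letters and has $r^m\ge N$ classes. Its error is
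$$(2m-1)4^{-m}+m(4m+2)4^{-m}=(4m^2+4m-1)4^{-m}\le2^{-m},$$
since $m\ge10$. Its class size is at most
$$(r+1)\,dq\,r^3\le(2b)^4(b/4)^2=b^6=N^{6/m}.$$
Delete the surplus classes.

For the running time, $r^m\le N(1+1/b)^m\le3N$, so the product has length at most $3N^2$. The field has fewer than $N$ elements and can be constructed by exhaustive search for an irreducible polynomial. There is a single recursive call, with $r\le\sqrt N$. The total time is polynomial in $N$. ∎

*Proof of Theorem 2(b).* Put $q_i=q^{2^i}$. We have $\sum_{i\ge0}4/q_i<\sum_{j\ge1}4/q^j=4/(q-1)$. Choose $m\ge10$ such that
$$\varepsilon_q:=2^{-m}+\sum_{i\ge0}\frac4{q_i}<\frac4{q-1},$$
and then $j$ such that $q_j^2\ge4^{m(m+1)}$. Both depend only on $q$.

Start from the string of part (a). For $i=j-1,\dots,0$, take the first product over $\mathbb F_{q_i}$ with $d=4$. By Lemma 1, this step reduces the alphabet from $q_{i+1}^2=q_i^4$ letters to $q_i^2$. It keeps $N$ classes, adds $4/q_i$ to the error, and multiplies the length by $4(N+1)q_i$. The number of steps is constant. ∎

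### B.3 Hardness of selection and of alignment

A *Label Cover* instance is a biregular bipartite graph $(U,V,E)$ with a projection $\pi_{uv}:\mathcal L\to\mathcal R$ on each edge. A labeling of $U$ by $\mathcal L$ and of $V$ by $\mathcal R$ satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$. The instance is satisfiable if some labeling satisfies every edge. Write $k=|U|$, and let $\Delta$ be the degree in $V$. We use two known results.

**Fact 1** (Arora et al., 1998; Raz, 1998; in regular form, Feige, 1998). For every $\kappa>0$, there are fixed $\mathcal L,\mathcal R$ for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\kappa$ of the edges.

**Fact 2** (Manurangsi, 2020, Theorem 9). Assume the randomized Gap-ETH, and fix $\Delta\ge2$, $\kappa>0$ and a function $F$. No algorithm running in time $F(k)I^{o(k)}$ distinguishes satisfiable instances from those in which, for every labeling of $U$, less than a fraction $\kappa$ of $V$ has two distinct neighbours whose labels have the same projection.

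Define the *collision value* as the maximum, over labelings of $U$, of the probability that two independent uniform neighbours of a uniform $v\in V$ have labels with the same projection. In the negative case of Fact 1 it is at most $\kappa$, as one sees by labeling each $v$ from a random neighbour. In the negative case of Fact 2 it is at most $\kappa+1/\Delta$. In both it can be made an arbitrarily small constant.

The next lemma is a version of the reductions of Feige (1998), Dudycz et al. (2020) and Barman et al. (2021). We prove it to obtain the precise form needed.

**Lemma 2.** *For every $\eta>0$, there are $\kappa>0$ and a polynomial-time map from Label Cover instances to families $(S_{u,a})_{u\in U,a\in\mathcal L}$ of subsets of some $[N]$, all of size $N/k$, with the following properties.*

1. *If the instance is satisfiable, one set can be chosen for each $u$ so that these sets partition $[N]$.*
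2. *If the collision value is at most $\kappa$, any $k$ members of the family satisfy $\sum_{p\in[N]}\varphi(c_p)\le(\alpha_\lambda+\eta)N$, where $c_p$ counts those containing $p$.*

*Proof.* Let $h\ge2$ be a power of two and $H$ an integer, both constants chosen below. Let $\Omega$ be a list of functions $\mathcal R\to[h]$ such that, for a uniform $\omega\in\Omega$, any $H$ or fewer values are independent and uniform. Polynomials of degree less than $H$ over a large enough binary field, with their values truncated to $\log_2h$ bits, give such a list of polynomial size.

A *test* is a tuple $e=(v;u_1,\dots,u_h)$, where the $u_j$ are neighbours of $v$, possibly repeated. The universe consists of all pairs $(e,\omega)$. Define
$$S_{u,a}=\{(e,\omega): uv\in E\text{ and }u_{\omega(\pi_{uv}(a))}=u\}.$$
A uniform pair lies in $S_{u,a}$ with probability $(\Delta/k)(1/\Delta)=1/k$. Suppose a labeling satisfies all edges and gives $v$ the label $b$. Then, among the corresponding sets, $(e,\omega)$ lies exactly in that of $u_{\omega(b)}$. This proves property 1.

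Now choose $k$ pairs $(u,a)$, and let $L_u$ be the set of labels chosen for $u$. For a test $e$, put $\nu_e=\sum_j|L_{u_j}|$. Biregularity gives $\mathbb E\,\nu_e=h$, so $\Pr(\nu_e>H)\le h/H$.

Say that $e$ has a *clash* if $\pi_{u_jv}(L_{u_j})$ meets $\pi_{u_{j'}v}(L_{u_{j'}})$ for some $j\ne j'$. Label each $u$ independently and uniformly from $L_u$, or arbitrarily if $L_u$ is empty. If $j,j'$ clash and $\nu_e\le H$, their labels have the same projection with probability at least $H^{-2}$. The bound on the collision value thus gives
$$\Pr(\text{clash and }\nu_e\le H)\le h^2H^2\kappa.$$

Consider a test with no clash and $\nu_e\le H$. The number of chosen sets containing $(e,\omega)$ is
$$c=\sum_j\sum_{a\in L_{u_j}}\mathbf 1[\omega(\pi_{u_jv}(a))=j]=\sum_b n_b\,\chi_b .$$
Here $b$ ranges over the projections that occur, and $n_b\ge1$ is the multiplicity of $b$, so $\sum_bn_b=\nu_e$. As there is no clash, each $b$ comes from a single $j$, and the $\chi_b$ are independent Bernoulli variables of mean $1/h$. By Jensen's inequality,
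$$\mathbb E_\omega\lambda^c=\prod_b\mathbb E\big[(\lambda^{\chi_b})^{n_b}\big]\ge(1-\mu/h)^{\nu_e}.$$
Hence $\mathbb E_\omega\varphi(c)\le\psi(\nu_e)$, where $\psi(t)=(1-(1-\mu/h)^t)/\mu$ is concave and nonnegative.

On the other tests, use $\varphi\le1/\mu$. Altogether,
$$\frac1N\sum_p\varphi(c_p)\le\psi(h)+\frac{h/H+h^2H^2\kappa}{\mu}.$$
Since $\psi(h)\to\alpha_\lambda$ as $h\to\infty$, it suffices to choose $h$, then $H$, then $\kappa$. ∎

*Proof of Theorem 3.* Choose $\eta>0$ with $\eta+\varepsilon_q<4/(q-1)$, and apply Lemma 2. Let $X$ be the string of Theorem 2(b), with one class for each element of $[N]$. Take $x=X$, so that $n=N\ell$, and take the strings $X\langle S_{u,a}\rangle$ as candidates.

In the satisfiable case, $k$ candidates partition the positions of $x$. This gives value $n$.

In the negative case, consider any solution. An alignment of $X\langle S\rangle$ covers at most $\varepsilon_q\ell|S|$ positions outside the classes of $S$, because the matches going there from each class form a false copy. Over the $k$ examples there are at most $\varepsilon_qN\ell$ such matches, and each adds at most one to $f$. By Lemma 2 and the monotonicity of $\varphi$, the other matches have value at most $(\alpha_\lambda+\eta)N\ell$. Therefore
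$$f\le(\alpha_\lambda+\eta+\varepsilon_q)\,N\ell<\rho n. \tag{1}$$

The reduction takes polynomial time and preserves $k$. Fact 1 gives (a), and Fact 2 gives (b). ∎

*Proof of Theorem 4.* Choose $\eta$ and $q$ with $\eta+\varepsilon_q<\varepsilon/2$. Start from Fact 1, so that $|\mathcal L|$ is constant, and put $M=\lceil2|\mathcal L|/\varepsilon\rceil$. Let $X_1,\dots,X_M$ be copies of $X$ over disjoint alphabets. With products denoting concatenation, define
$$x=X_1\cdots X_M,\qquad y_u=\prod_{a\in\mathcal L}\ \prod_{j=1}^M X_j\langle S_{u,a}\rangle\quad(u\in U).$$
The alphabet has constant size $Mq^2$, and $n=MN\ell$. In the satisfiable case, copying from each $y_u$ the factors of its correct label gives value $n$.

In the negative case, fix the alignments. List in order the factors $(a,j)$ of $y_u$ from which a letter is copied. Both $a$ and $j$ are nondecreasing along this list, the latter because the alphabets are disjoint. Whenever $j$ repeats, $a$ strictly increases. Discarding at most $|\mathcal L|$ factors of $y_u$ therefore leaves at most one for each $j$.

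Each factor has length $N\ell/k$. Over all $u$, the value lost is thus at most $|\mathcal L|N\ell\le\varepsilon n/2$. The first inequality of (1) now applies inside each $X_j$. Hence $f<(\alpha_\lambda+\varepsilon)n$. ∎

### B.4 Reduction to two letters

We prove a fractional strengthening of Theorem 5, which is also needed for scheduling.

A *packing* of $y_1,\dots,y_k$ in $x$ assigns weights $w_i(p,p')\ge0$ to pairs consisting of a position $p$ of $y_i$ and a position $p'$ of $x$. It must satisfy two conditions.

- Every position of $x$, and of each $y_i$, carries total weight at most one.
- There is no crossing: if $w_i(p_1,p'_1)>0$, $w_i(p_2,p'_2)>0$ and $p_1<p_2$, then $p'_1\le p'_2$.

Its *score* is the total weight on pairs with equal letters. An instance is *balanced* if every letter occurs as often in $x$ as in all the $y_i$ together.

**Fact 3** (Petrank, 1994). There is $\eta_0>0$ with the following property. Let $B_1,B_2,B_3$ be disjoint sets of size $N$, and let $\mathcal T\subseteq B_1\times B_2\times B_3$ have every element in one, two or three triples. It is NP-hard to distinguish whether $\mathcal T$ contains $N$ disjoint triples or at most $(1-\eta_0)N$.

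**Lemma 3.** *Let $\beta=\eta_0/36$. Over some fixed alphabet, it is NP-hard to distinguish balanced instances in which $x$ is a shuffle of the $y_i$ from those in which every packing has score at most $(1-\beta)|x|$.*

*Proof.* Let $\varepsilon=\eta_0/108$. By Theorem 2, take $(N,\ell,\varepsilon)$-rigid strings $X_1,X_2,X_3$ over disjoint constant alphabets, and index the classes of $X_i$ by $B_i$. Let $B_i^{(j)}$ be the set of elements of $B_i$ lying in at least $j$ triples. Define
$$x=X_1X_2X_3\prod_{i=1}^3\Big(X_i\langle B_i^{(2)}\rangle\,X_i\langle B_i^{(3)}\rangle\Big),$$
and, for each $\tau=(a_1,a_2,a_3)\in\mathcal T$,
$$y_\tau=X_1\langle a_1\rangle\,X_2\langle a_2\rangle\,X_3\langle a_3\rangle.$$
An element $a$ lying in $\deg a$ triples has one *initial* copy of its class in $x$ and $\deg a-1$ *late* copies. The instance is therefore balanced, with $n=3|\mathcal T|\ell\le9N\ell$. Given $N$ disjoint triples, send them to the initial copies, and send the other triples to distinct late copies. This expresses $x$ as a shuffle.

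Now take a packing in the negative case, and delete its weight on unequal letters. Each factor of a $y_\tau$ shares its alphabet with at most three factors of $x$. For each of these, at most $\varepsilon\ell$ of its positions send weight to a different class. Indeed, choosing one such target for each of them gives a false copy. Deleting all weight between different classes thus removes at most $3\varepsilon n$. Write the remaining weight as $n-\theta N\ell$.

Call $\tau$ *early* if $y_\tau$ still sends weight to the initial $X_2$ or $X_3$. As there is no crossing, the first factor of an early triple sends nothing to a late copy. If $a\in B_1$ lies in $e(a)$ early triples, its late copies therefore have unused capacity at least $(e(a)-1)\ell$. An element of $B_2\cup B_3$ lying in no early triple leaves its whole initial copy unused. Consequently,
$$\sum_{a\in B_1}\max(e(a)-1,0)+\big|\{a\in B_2\cup B_3: a\text{ is in no early triple}\}\big|\le\theta N.$$

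Keep one early triple for each $a\in B_1$ with $e(a)\ge1$. This leaves $t\le N$ triples. By the last inequality, the numbers $n_2,n_3$ of their distinct second and third coordinates are both at least $(1-\theta)N$. Removing at most $(t-n_2)+(t-n_3)$ triples makes them disjoint, and leaves at least $n_2+n_3-t\ge(1-2\theta)N$.

Hence $\theta\ge\eta_0/2$. The original score is at most $n-\eta_0n/18+3\varepsilon n=(1-\beta)n$. ∎

**Lemma 4.** *Lemma 3 holds over $\{0,1\}$, with $\beta$ replaced by an absolute constant $\delta>0$.*

*Proof.* Let $[s]$ be the alphabet of Lemma 3, and put $K=\lceil2s(k+1)/\beta\rceil$. In every string, replace the letter $a$ by the block
$$E(a)=\big(0^{K^a}1^{K^a}\big)^{K^{s-a}}.$$
All blocks have length $L=2K^s$, which is polynomial because $s$ is constant. Shuffles and balance are preserved.

In the negative case, take a packing of the encoded strings with score $(1-\gamma)nL$, and delete its weight on unequal bits. Sum the weights over pairs of blocks and divide by $L$. This gives a packing of the original strings, of total weight $(1-\gamma)n$. Let $W^{\uparrow}$ be its weight from letters $a$ of the $y_i$ to letters $b>a$ of $x$. We claim that
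$$W^{\uparrow}\le\gamma n+(k+1)n/K. \tag{2}$$

Consider a block $Q=E(a)$ of an encoded $y_i$, and a maximal run $\varrho$ of equal bits in a block $E(b)$ of the encoded $x$. Suppose that $b>a$ and that $Q$ sends weight to $\varrho$. Let $J$ be the smallest interval of $Q$ containing all positions that send weight to $\varrho$.

As there is no crossing, interior positions of $J$ can send weight only to $\varrho$. Those carrying the opposite bit therefore send nothing, and we call them *idle*. The numbers of zeros and ones in $J$ differ by at most $K^a$. So the weight from $Q$ to $\varrho$ is at most $K^a$ plus the number of idle positions of $J$.

Distinct pairs $(Q,\varrho)$ give intervals with disjoint interiors, again because there is no crossing. At most $\gamma nL$ positions of the encoded $y_i$ send nothing, so this bounds the total number of idle positions.

It remains to sum the terms $K^a$. For fixed $i$, the pairs $(Q,\varrho)$ form a chain, so each is the first with its block or the first with its run. Charge its term to that block or run. Since $K^a\le|\varrho|/K\le|Q|/K$, the charges total at most $(n+|y_i|)L/K$. Summing over $i$ and dividing by $L$ proves (2).

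Next we bound the weight sent to smaller letters. Fix $t\in[s-1]$, and let $n_t$ be the number of letters greater than $t$ in $x$. By balance, the $y_i$ together contain the same number. These positions of $x$ receive at least $n_t-\gamma n$, of which at most $W^{\uparrow}$ comes from letters at most $t$. Thus the letters greater than $t$ in the $y_i$ send at most $\gamma n+W^{\uparrow}$ to letters at most $t$.

Summing over $t$, the packing of the original strings has score at least
$$(1-\gamma)n-W^{\uparrow}-(s-1)(\gamma n+W^{\uparrow})=n-s(\gamma n+W^{\uparrow})\ge(1-2s\gamma-\beta/2)\,n.$$
By Lemma 3, this is at most $(1-\beta)n$. Hence $\gamma\ge\delta:=\beta/(4s)$. ∎

*Proof of Theorem 5.* Given one alignment for each $y_i$, keep one match at each covered position of $x$. This is a packing whose score is the number of covered positions, so Lemma 4 gives the first assertion.

For the second, a shuffle has value $n$. In the negative case, $\varphi(c)\le\lambda c+\mu\mathbf 1[c\ge1]$ and $\sum_pc_p\le\sum_i|y_i|=n$. Therefore $f\le\lambda n+\mu(1-\delta)n=(1-\mu\delta)n$. ∎

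## C Complements

*Proof of Proposition 1.* For these scores, each candidate has a nonnegative weight on each of $N$ aspects. The score sums, over the aspects, the $j$-th largest selected weight multiplied by $\lambda^{j-1}$. Over a fixed vocabulary, $N$ is bounded by a constant.

Let $w$ be the largest weight, so that $\mathrm{OPT}\ge w$. We may assume $w>0$. Round all weights down to multiples of $\varepsilon\mu w/N$. Since $\sum_{j\ge0}\lambda^j=1/\mu$, every score decreases by at most $\varepsilon w$. There are now at most $(1+N/(\varepsilon\mu))^N$ distinct weight vectors, which is a constant. Enumerating how many candidates of each kind to select takes polynomial time and achieves ratio $1-\varepsilon$. ∎

*Proof of Corollary 1.* Take an instance from Lemma 4, with $n=|x|$, and name the machines $0$ and $1$. Each $y_i$ becomes a job whose $p$-th unit of work runs on machine $y_i[p]$. Add a *long job* whose $p'$-th unit runs on machine $1-x[p']$. Consecutive units on the same machine may be merged into one operation, since preemption is allowed.

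If $x$ is a shuffle of the $y_i$, run the long job continuously. Alongside its $p'$-th unit, run the unit that the shuffle assigns to position $p'$. All jobs finish by time $n$.

Conversely, consider any preemptive schedule that finishes at time $t$. Let $w_i(p,p')$ be the time during which unit $p$ of job $i$ and unit $p'$ of the long job run simultaneously. These weights form a packing supported on equal letters. The long job is inactive for time $t-n$, during which at most $2(t-n)$ units of work are done. The score is therefore at least $n-2(t-n)$. In the negative case it is at most $(1-\delta)n$, which forces $t\ge(1+\delta/2)n$. ∎
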